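# Nonparametric GARCH: Exact Minimax Rates from a One-Pass Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the minimax risk for estimating the variance path of a nonparametric GARCH$(p^*,q^*)$ process whose recursion map is $\beta$-Hölder and contractive in the variance lags. For sub-Gaussian innovations the rate is $T^{-2\beta/(2\beta+d)}$, where $d=p^*+q^*\min(\beta,1)$. This removes the logarithmic factors from the bound of Deng, Shen and Chan (2026), improves its exponent when $\beta<1$ and $q^*\ge1$, and settles the range of smoothness that they left open. We also find the exact rate for every innovation tail index above two, including laws without a fourth moment. One estimator attains these rates while adapting to the smoothness, the lag orders, and the tail index. It needs neither stationarity nor mixing and runs in nearly linear time. A modified version remains consistent when the contraction constant equals one.

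## 1. Introduction

ARCH and GARCH models describe the conditional variance of a return through a recursion in past returns and past variances (Engle, 1982; Bollerslev, 1986). Their nonparametric versions leave the recursion map unspecified. Estimation is then a regression problem in which some regressors are unobserved outputs of the unknown function.

Bühlmann and McNeil (2002) alternate between smoothing and updating the variance path. Meister and Kreiß (2016) study rates for smooth monotone first-order recursions, and Wechsung and Neumann (2022) analyze least squares in a related model for counts. The strongest result for general lag orders that we know of is due to Deng, Shen and Chan (2026). For sub-Gaussian innovations, their Theorem 1 bounds the time-averaged risk of an iterated neural estimator by
$$
C\,T^{-2\beta/(2\beta+p^*+q^*)}(\log T)^c. \tag{1}
$$
Their Theorem 2 shows that the exponent is optimal for $\beta\ge1$. They leave the case $\beta<1$ and heavy-tailed innovations open. Their guarantee also requires a network size chosen from $\beta$ and the true orders, and exact solutions of nonconvex least-squares problems.

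In this paper, we obtain the exact rate for all $\beta>0$ and all tail indices $\nu>2$. Our estimator passes through the data once and uses its own earlier forecasts as variance inputs. We make three contributions.

1. We replace (1) by $CT^{-2\beta/(2\beta+d)}$ under the same model assumptions and prove a matching lower bound for every $\beta>0$.

2. We determine the minimax rate under polynomial tails. Its exponent is
$$\min\Big\{\frac{2\beta}{2\beta+d},\ \frac{\nu}{\nu+1},\ 2-\frac4\nu\Big\},$$
and we identify the exact logarithmic factors in the second regime.

3. We attain these rates adaptively, with a polylogarithmic number of operations per observation. Each estimate uses only earlier returns, so the bounds also apply to sequential forecasts.

Several ingredients have a history. Substituting fitted values for latent regressors is the principle of extended least squares in linear systems (Solo, 1979; Lai and Wei, 1986). Our regression rule combines online ridge regression (Azoury and Warmuth, 2001; Vovk, 2001) with exponential weights (Cesa-Bianchi and Lugosi, 2006). Its multiscale form is related to the chaining forecasters of Gaillard and Gerchinovitz (2015) and Liautaud, Gaillard and Wintenberger (2024). Robust estimation of volatility up to a scale factor, and the correction of that factor, are familiar in parametric GARCH models (Mukherjee, 2008; Fan, Qi and Xiu, 2014). The new steps are a feedback inequality that converts regret for clipped squared returns into a bound on the latent path, and a lower-bound family in which the relevant latent inputs are exactly observable.

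Section 2 defines the model and the estimator. Section 3 states the upper and lower bounds. Section 4 treats the boundary of the contraction condition, and Section 5 discusses limitations. The proofs are in the supplementary materials that follow the references.

## 2. Model and One-Pass Estimator

We first express the model as a regression with a bounded response. We then define the estimator and the regression rule that it uses.

### 2.1. The model and its clipped regression formulation

We observe $Y_1,\ldots,Y_T$ from a process $(Y_t)_{t\in\mathbb Z}$. Put $\mathcal Y_t=\sigma(Y_s:s\le t)$ and $Y_{t-1:t-p}=(Y_{t-1},\ldots,Y_{t-p})$.

**Model 1 (Nonparametric GARCH).** For orders $p^*\ge1$ and $q^*\ge0$,
$$
Y_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=f_*(Y_{t-1:t-p^*},\sigma^2_{t-1:t-q^*}).
$$
The volatility $\sigma_t$ is $\mathcal Y_{t-1}$-measurable. The $\varepsilon_t$ are i.i.d. copies of a variable $\varepsilon$ with mean zero and variance one, and $\varepsilon_t$ is independent of $\mathcal Y_{t-1}$.

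The response $Y_t^2$ has conditional mean $\sigma_t^2$ but may have infinite variance. We clip it at a fixed multiple of the current forecast. Because the noise is multiplicative, this changes the target to $c_*\sigma_t^2$ for a single constant $c_*$, which we estimate separately.

### 2.2. The one-pass estimator

Fix fitted orders $p\ge p^*$ and $q\ge q^*$, variance bounds $0<B_{\min}<B_{\max}$, and a clipping constant $A\ge1$. Set $r_0=\max(p,q)$, $I=[B_{\min}/2,B_{\max}]$, and $L=AB_{\max}$. Let $\Pi_S$ denote projection onto an interval $S$.

(1) **Initialize.** Set $\hat v_t=B_{\max}$ for $1\le t\le r_0$.

(2) **Predict and update.** For $t=r_0+1,\ldots,T$, form $\hat X_t=(Y_{t-1:t-p},\hat v_{t-1:t-q})$. The rule of Section 2.3 maps $\hat X_t$ and the pairs $(\hat X_s,Z_s)_{r_0<s<t}$ to a forecast $\hat z_t\in[0,L]$. Set
$$
\hat v_t=\Pi_I(\hat z_t),\qquad Z_t=\min(Y_t^2,A\hat v_t).
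$$

(3) **Rescale.** For $t\ge4$, let $n=\lfloor(t-1)/3\rfloor$ and split $\{1,\ldots,3n\}$ into three consecutive blocks of length $n$. Let $\hat\kappa_t$ be the median of the three block ratios $\sum_sY_s^2/\sum_s\hat v_s$. Put $\hat\kappa_t=1$ for $t\le3$. Return
$$
\hat\sigma_t^2=\Pi_{[B_{\min},B_{\max}]}(\hat\kappa_t\hat v_t).
$$

The quantities $\hat X_t$, $\hat z_t$, $\hat v_t$, and $\hat\sigma_t^2$ depend only on $Y_1,\ldots,Y_{t-1}$.

### 2.3. The multiscale regression rule

Given finitely many forecasters with prior weights $\pi_i$, *exponential weighting* averages their forecasts with weights proportional to $\pi_i\exp\{-\ell_i/(2L^2)\}$. Here $\ell_i$ is the past cumulative squared loss of forecaster $i$.

For $1\le p'\le p$ and $k\in\mathbb Z^{p'}$, call $k+[0,1)^{p'}$ a *tile*. A date belongs to the tile containing its first $p'$ return inputs. Each tile has its own forecasters, which see only the dates in that tile. They are indexed by integers $(q',J,a)$ with $0\le q'\le q$ and $1\le J,a\le\log_2T$.

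The forecaster $(q',J,a)$ uses the first $p'$ return inputs and the first $q'$ variance inputs. Put $b=a/J$. At level $j=0,\ldots,J$, partition $(k+[0,1)^{p'})\times I^{q'}$ into congruent boxes by cutting each return side into $2^j$ parts and each variance side into $2^{\lfloor j\min(b,1)\rfloor}$ parts. These partitions are nested. Let $u_Q$ be the coordinatewise increasing affine map from a box $Q$ to the unit cube. The feature vector $\phi(x)$ has entries
$$
2^{-jb}\,u_Q(x)^{\mathbf m}\,\mathbf 1_Q(x),\qquad 0\le j\le J,\quad Q\text{ of level }j,\quad |\mathbf m|\le\lfloor b\rfloor,
$$
where $\mathbf m$ is a multi-index. The forecast is $\Pi_{[0,L]}\{\hat w^\top\phi(\hat X_t)\}$, where $\hat w$ minimizes
$$
|w|^2+\sum_s\{Z_s-w^\top\phi(\hat X_s)\}^2
$$
and the sum runs over the earlier dates in the tile.

Within each tile, we combine the forecasters by exponential weighting with prior proportional to $2^{-J-a}$. This gives one forecast at every date for each $p'$. Exponential weighting of these $p$ forecasts, with a uniform prior, gives $\hat z_t$.

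## 3. Statistical Properties

Section 3.1 lists the assumptions, Section 3.2 gives matching bounds for the variance path, and Section 3.3 treats the first out-of-sample forecast.

### 3.1. Assumptions

**Assumption 1 (Polynomial tails and positive variance).** For some $\nu>2$ and $K<\infty$, $\mathbb P(|\varepsilon|>x)\le Kx^{-\nu}$ for all $x>0$. Moreover, $f_*\ge B_{\min}$.

This allows standardized Student innovations with $\nu$ degrees of freedom. Sub-Gaussian innovations satisfy it for every $\nu$.

**Assumption 2 (Hölder smoothness).** For some $\beta>0$, $\|f_*\|_{\mathcal H^\beta}\le B_{\max}$, where, with $k_\beta=\lceil\beta\rceil-1$,
$$
\|f\|_{\mathcal H^\beta}=\max_{|\mathbf m|\le k_\beta}\|\partial^{\mathbf m}f\|_\infty+\max_{|\mathbf m|=k_\beta}\sup_{x\ne x'}\frac{|\partial^{\mathbf m}f(x)-\partial^{\mathbf m}f(x')|}{|x-x'|^{\beta-k_\beta}}
$$
and the suprema are over $\mathbb R^{p^*+q^*}$.

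**Assumption 3 (Contraction in the variance lags).** There are $D\in[0,1)$ and positive weights $\omega_j$ summing to one such that, for all $y,s,s'$,
$$
|f_*(y,s)-f_*(y,s')|^2\le D^2\sum_{j=1}^{q^*}\omega_j(s_j-s_j')^2. \tag{2}
$$
The condition is void when $q^*=0$.

Assumptions 2 and 3 are those of Deng, Shen and Chan (2026). Their estimator needs a tuning constant in $(D,1)$. Ours needs a clipping constant with
$$
\mathbb E\min(\varepsilon^2,A/2)\ge\frac12,\qquad
\eta:=A\,\mathbb P\Big(\varepsilon^2>\frac{AB_{\min}}{2B_{\max}}\Big)\le\frac{1-D}4. \tag{3}
$$
Under Assumption 1, both $1-\mathbb E\min(\varepsilon^2,A/2)$ and $\eta$ are $O(A^{1-\nu/2})$. Thus (3) holds for every sufficiently large constant $A$. One may choose $A$ from a crude tail bound and an upper bound on $D$. The results then apply with any better tail bound that the innovations satisfy.

### 3.2. In-sample estimation error bounds

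Let $\Delta_T=T^{-1}\sum_{t=1}^T\mathbb E(\hat\sigma_t^2-\sigma_t^2)^2$. With $d=p^*+q^*\min(\beta,1)$, define
$$
R_T=\begin{cases}
T^{-2\beta/(2\beta+d)},&\nu>2\beta/d,\\
T^{-\nu/(\nu+1)}(\log T)^{p^*},&\nu=2\beta/d,\\
T^{-\nu/(\nu+1)}(\log T)^{p^*-1},&\nu<2\beta/d.
\end{cases}
$$

**Theorem 1 (Adaptive upper bound).** *Suppose Assumptions 1–3 and (3) hold. There is a constant $c_*\in[1/2,1]$, determined by $A$ and the innovation law, such that for all $T>r_0$,*
$$
\frac1T\sum_{t=1}^T\mathbb E(\hat v_t-c_*\sigma_t^2)^2\le CR_T \tag{4}
$$
*and*
$$
\Delta_T\le C\{R_T+T^{-(2-4/\nu)}\}. \tag{5}
$$
*The constant $C$ depends only on $\beta,\nu,K,D,A,p,q,B_{\min},B_{\max}$. The estimator can be computed with $O\{T(\log T)^{3(p+q+1)}\}$ operations on real numbers.*

For sub-Gaussian innovations, taking $\nu>\max(4,2\beta/d)$ gives
$$
\Delta_T\le C\,T^{-2\beta/\{2\beta+p^*+q^*\min(\beta,1)\}}.
$$
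For example, when $p^*=q^*=1$ and $\beta=1/2$, the bound $T^{-1/3}(\log T)^c$ in (1) becomes $T^{-2/5}$. The gain in the exponent arises because contraction makes $f_*$ Lipschitz in its variance inputs. The exponent $p^*+\beta q^*$ already occurs in a grid count in the proof of Proposition S.1 of Deng, Shen and Chan (2026), where it is bounded by $p^*+q^*$.

We next show that no term in Theorem 1 can be reduced. Fix $D\in(0,1)$ and the weights $\omega_j$. Let $\mathcal C$ contain the maps $f_*\ge B_{\min}$ that satisfy Assumptions 2 and 3. For a set $\mathcal P$ of innovation laws, define
$$
\mathfrak R_T(\mathcal P)=\inf_{\tilde v}\ \sup\ \frac1T\sum_{t=1}^T\mathbb E(\tilde v_t-\sigma_t^2)^2.
$$
The infimum is over all measurable functions of the whole sample. The supremum is over strictly stationary solutions of Model 1 with $f_*\in\mathcal C$ and innovation law in $\mathcal P$.

**Theorem 2 (Minimax lower bounds).** *Let $\beta>0$ and $\nu>2$. There is $c>0$ such that the following hold for all large $T$.*

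*(a) If $\mathcal P$ consists of the standard Gaussian law, then $\mathfrak R_T(\mathcal P)\ge cT^{-2\beta/(2\beta+d)}$.*

*(b) If $\mathcal P$ consists of the standardized Student law with $\nu$ degrees of freedom, then $\mathfrak R_T(\mathcal P)\ge cR_T$.*

*(c) If $\mathcal P$ consists of all laws allowed by Model 1 and Assumption 1, and $K$ exceeds a constant depending only on $\nu$, then $\mathfrak R_T(\mathcal P)\ge c\{R_T+T^{-(2-4/\nu)}\}$.*

All three bounds are attained up to constants. Parts (a) and (c) match (5). In part (b), $c_*$ is known, and $\hat v_t/c_*$ attains the bound by (4). The maps used for (a) depend on every coordinate. Part (a) therefore also holds for the class with exact lag orders used by Deng, Shen and Chan (2026), and answers their question for $\beta<1$.

Heavy tails have two separate effects. First, large returns take the regressor into rarely visited regions. This produces the threshold $\nu=2\beta/d$, which parallels the moment condition of Kohler, Krzyżak and Walk (2009) for independent observed regressors. Second, the overall variance level is hard to estimate when $\nu<4$, as in parametric GARCH models (Hall and Yao, 2003). The light-tailed rate holds exactly when $\nu>2\beta/d$ and $\nu\ge2+2\beta/(\beta+d)$. For $\beta=2$ and $p^*=q^*=1$, the rate is thus $T^{-2/3}$ for every $\nu\ge3$, although $Y_t^2$ may have infinite variance.

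### 3.3. Out-of-sample forecasting

Theorem 1 bounds an average of one-step forecast errors. Under stationarity, averaging over starting dates gives a bound at a single date. Keeping $T$ fixed in Section 2.3, write $\hat\sigma_n^2=\Phi_n(Y_1,\ldots,Y_{n-1})$ and set
$$
\bar\sigma_{T+1}^2=\frac1T\sum_{n=1}^T\Phi_n(Y_{T-n+2},\ldots,Y_T).
$$

**Corollary 1 (First forecast).** *Under the conditions of Theorem 1, if $(Y_t)$ is strictly stationary, then*
$$
\mathbb E(\bar\sigma_{T+1}^2-\sigma_{T+1}^2)^2\le C\{R_T+T^{-(2-4/\nu)}\}.
$$

This forecast takes $T$ runs of the estimator. The single-date bound of Deng, Shen and Chan (2026, Theorem 3) requires geometric mixing and reaches its rate only after order $\log T$ further returns. Corollary 1 needs neither.

## 4. Nonexpansive extension

When $D=1$, errors in the variance inputs need not decay. We restore decay by mixing a small amount of the observed squared return into those inputs. Set $A=(\log T)^2$ and $\gamma=T^{-2\beta/(4\beta+3d)}$. In the regressor $\hat X_t$, replace each $\hat v_s$ by
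$$
\check v_s=\Pi_I\{(1-\gamma)\hat v_s+\gamma Y_s^2\},
$$
and return $\hat v_t$ without rescaling.

**Theorem 3 (Consistency without strict contraction).** *Suppose the innovations are sub-Gaussian, $f_*\ge B_{\min}$, Assumption 2 holds, and (2) holds with $D=1$. For all large $T$, the modified estimator satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E(\hat v_t-\sigma_t^2)^2\le C\,T^{-2\beta/(4\beta+3d)}(\log T)^{4+p^*/2}.
$$

Here $\gamma$ depends on $\beta$ and the true orders, and we do not claim that the exponent is optimal.

## 5. Conclusion

We have found the minimax rate for the variance path of a contractive nonparametric GARCH model, for every smoothness, all fixed lag orders, and every tail index above two. An adaptive one-pass estimator attains it. Our results do not decide whether the iterated neural estimator also attains these rates, and they do not address recovery of the recursion map at a new regressor. Assumption 2 bounds the conditional variance and so excludes linear GARCH models. Exact rates for unbounded maps and for $D=1$ remain open.

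## References

Azoury, K. S., Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.

Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics* 31.

Bühlmann, P., McNeil, A. J. (2002). An algorithm for nonparametric GARCH modelling. *Computational Statistics & Data Analysis* 40.

Cesa-Bianchi, N., Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chou, K. C., Willsky, A. S., Benveniste, A. (1994). Multiscale recursive estimation, data fusion, and regularization. *IEEE Transactions on Automatic Control* 39.

Deng, R., Shen, G., Chan, N. H. (2026). Nonparametric GARCH: An iterated neural estimator. arXiv:2611.04157.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics* 44.

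Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50.

Fan, J., Qi, L., Xiu, D. (2014). Quasi-maximum likelihood estimation of GARCH models with heavy-tailed likelihoods. *Journal of Business & Economic Statistics* 32.

Gaillard, P., Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. arXiv:1502.07697.

Hall, P., Yao, Q. (2003). Inference in ARCH and GARCH models with heavy-tailed errors. *Econometrica* 71.

Kohler, M., Krzyżak, A., Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference* 139.

Lai, T. L., Wei, C. Z. (1986). Extended least squares and their applications to adaptive control and prediction in linear systems. *IEEE Transactions on Automatic Control* 31.

Liautaud, P., Gaillard, P., Wintenberger, O. (2024). Minimax-optimal and locally-adaptive online nonparametric regression. arXiv:2410.03363.

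Meister, A., Kreiß, J.-P. (2016). Statistical inference for nonparametric GARCH models. *Stochastic Processes and their Applications* 126.

Mukherjee, K. (2008). M-estimation in GARCH models. *Econometric Theory* 24.

Solo, V. (1979). The convergence of AML. *IEEE Transactions on Automatic Control* 24.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wechsung, M., Neumann, M. H. (2022). Consistency of a nonparametric least squares estimator in integer-valued GARCH models. *Journal of Nonparametric Statistics* 34.

---

# Supplementary Materials

Section S.1 analyzes the regression rule on arbitrary data. Sections S.2 and S.3 prove Theorems 1 and 2, and Section S.4 proves the remaining results. Throughout, $\delta=d/(2\beta+d)$, and $c,C$ are positive constants that do not depend on $T$.

## S.1. Approximation, regret, and proof preliminaries

Consider any inputs $x_t\in\mathbb R^p\times I^q$ and responses $Z_t\in[0,L]$, for $r_0<t\le T$. Let $N_k$ count the dates in the tile $k\in\mathbb Z^{p^*}$. Functions of $p^*+q^*$ variables ignore the redundant inputs.

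**Proposition S.1 (Approximation and regret).** *Let $\|f\|_{\mathcal H^\beta}\le B$ and $|f(y,s)-f(y,s')|\le\|s-s'\|_\infty$. Let $(J_k)$ be positive integers with $\max(J_k,\lceil\beta J_k\rceil)\le\log_2T$. There is a function $g$, not depending on the data, such that $|g-f|\le C2^{-\beta J_k}$ on $(k+[0,1)^{p^*})\times I^{q^*}$ for each $k$ and, for all data,*
$$
\sum_t(Z_t-\hat z_t)^2\le\sum_t\{Z_t-g(x_t)\}^2+C(1+L^2)\Gamma,
$$
*where*
$$
\Gamma=1+\sum_{k:N_k\ge1}\big(2^{dJ_k}+N_k2^{-2\beta J_k}\big).
$$
*The constant $C$ depends only on $B,\beta,p,q$, and $I$.*

*Proof.* We recall two standard regret inequalities, construct the comparison function, and bound its cost.

**Regret of the components.** For $Z\in[0,L]$, the function $z\mapsto\exp\{-(Z-z)^2/(2L^2)\}$ is concave on $[0,L]$. Apply Jensen's inequality at each date and multiply over dates. This shows that the loss of exponential weighting exceeds that of forecaster $i$ by at most $2L^2\log(1/\pi_i)$.

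For one ridge forecaster, number its dates $1,\ldots,N$. Let $S_n$ be its criterion after $n$ observations, $w_n$ the minimizer, and $\Lambda_n=\mathrm{Id}+\sum_{i\le n}\phi_i\phi_i^\top$. Then
$$
S_n(w)=\min S_{n-1}+(w-w_{n-1})^\top\Lambda_{n-1}(w-w_{n-1})+(Z_n-w^\top\phi_n)^2.
$$
With $h_n=\phi_n^\top\Lambda_{n-1}^{-1}\phi_n$, we have
$$
\min S_n-\min S_{n-1}=\frac{(Z_n-w_{n-1}^\top\phi_n)^2}{1+h_n},\qquad \det\Lambda_n=(1+h_n)\det\Lambda_{n-1}.
$$
The loss of the projected forecast is at most $(Z_n-w_{n-1}^\top\phi_n)^2$ and at most $L^2$. Average these bounds with weights $1/(1+h_n)$ and $h_n/(1+h_n)$, and use $h/(1+h)\le\log(1+h)$. For every $w$, the cumulative loss is therefore at most
$$
\sum_{n\le N}(Z_n-w^\top\phi_n)^2+|w|^2+L^2\log\det\Lambda_N. \tag{S.1}
$$

**Approximation.** In tile $k$, choose $q'=q^*$, $J=J_k$, and $a=\lceil\beta J\rceil$. Then $\beta\le b\le\beta+1/J$. Consequently, $2^{jb}\le2\cdot2^{j\beta}$ for $j\le J$, the number of monomials is bounded, and level $j$ has at most $C2^{jd}$ features.

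For a box $Q$ of level $j$, let $P_Q$ be the Taylor polynomial of $f$ of degree $k_\beta\le\lfloor b\rfloor$ at the lower corner of $Q$. We claim that
$$\sup_Q|f-P_Q|\le C2^{-j\beta}.$$
If $\beta>1$, the diameter of $Q$ is at most $C2^{-j}$, and Taylor's theorem applies. If $\beta\le1$, the return sides have length $2^{-j}$ and the variance sides have length at most $C2^{-j\beta}$. The claim then follows from Hölder continuity in $y$ and Lipschitz continuity in $s$.

Let $Q^-$ be the parent of $Q$, with $P_{Q^-}=0$ at level zero. Then $\sup_Q|P_Q-P_{Q^-}|\le C2^{-j\beta}$. By equivalence of norms on polynomials of bounded degree, the coefficients of $P_Q-P_{Q^-}$ in the coordinates $u_Q$ obey the same bound. Multiply them by $2^{jb}$ and use them as the entries of $w$. These entries are bounded, so $|w|^2\le C2^{dJ}$. By telescoping, $g=w^\top\phi$ equals $P_Q$ on each box of level $J$. This proves the approximation bound.

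**Complexity.** At any input, the squared features of level $j$ sum to at most $C2^{-2j\beta}$. Hadamard's inequality and concavity of the logarithm give
$$
\log\det\Lambda_N\le C\sum_{j=0}^J2^{jd}\log\{1+N2^{-j(2\beta+d)}\}.
$$
Since $\log(1+xy)\le x+\log y$ for $x\ge0$ and $y\ge1$, the right side is at most
$$
C\sum_{j=0}^J2^{jd}\{N2^{-J(2\beta+d)}+J-j\}\le C(N2^{-2\beta J}+2^{dJ}).
$$
Weighting within a visited tile costs at most $2L^2\log\{(q+1)2^{J+a}\}\le CL^22^{dJ}$. Weighting over $p'$ costs at most $2L^2\log p$. Add these costs to the sum of (S.1) over the visited tiles. ∎

**Computational cost.** We use elimination on a tree, as in Chou, Willsky and Benveniste (1994). Parameterize a ridge forecaster by the polynomials $G_Q$, where $G_Q$ is the sum of the polynomials attached to $Q$ and its ancestors. Each penalty term involves only $G_Q-G_{Q^-}$. Each residual involves only one $G_Q$ of level $J$.

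For each visited box $Q$, store the minimum of all terms below $Q$ as a quadratic function of $G_Q$. Unvisited subtrees contribute zero. A new observation changes only the $J+1$ functions along its path, and each change requires one Schur complement. The next forecast is obtained by minimizing downward along one path.

The matrices have order $O\{(\log T)^{p+q}\}$, and $O\{(\log T)^2\}$ forecasters are active at each date. Finding a tile in a search tree costs $O(\log T)$, and the block ratios are computed from running sums. The total is $O\{(\log T)^{3(p+q+1)}\}$ operations per date, as stated in Theorem 1.

**A sum common to both bounds.** Put $\ell_T=\lfloor(\log_2T)/(\nu+1)\rfloor$. Then
$$
\Sigma_T:=\sum_{\ell=0}^{\ell_T}(\ell+1)^{p^*-1}2^\ell\{T2^{-\ell(\nu+1)}\}^\delta\asymp TR_T. \tag{S.2}
$$
Indeed, $\delta(\nu+1)-1$ has the sign of $\nu-2\beta/d$. If it is positive, the sum has the order of its first term $T^\delta$. If it is negative, the sum has the order of its last term, which is $T^{1/(\nu+1)}(\log T)^{p^*-1}$. If it is zero, the sum has order $T^{1/(\nu+1)}(\log T)^{p^*}$.

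## S.2. Proof of Theorem 1

We first show that the bias from clipping is a small multiple of the current error. Regret and contraction then give an inequality with the same error norm on both sides. We finish by counting visits to tiles and estimating the scale factor. All estimates are bounded, so we may assume that $T$ is large.

*Proof.* **Effect of clipping.** The continuous function $u\mapsto\mathbb E\min(\varepsilon^2,Au)-u$ is nonnegative at $1/2$ by (3) and nonpositive at $1$. Let $c_*$ be its largest zero in $[1/2,1]$. Put
$$
v_t=c_*\sigma_t^2\in I,\qquad e_t=\hat v_t-v_t,\qquad \mu_t=\mathbb E(Z_t\mid\mathcal Y_{t-1}).
$$
For fixed $s\in[B_{\min},B_{\max}]$, let $H_s(u)=\mathbb E\min(s\varepsilon^2,Au)$. Then $H_s(c_*s)=c_*s$. For $u<u'$ in $I$,
$$
0\le H_s(u')-H_s(u)\le A(u'-u)\,\mathbb P(s\varepsilon^2>Au)\le\eta(u'-u).
$$
Because $\mu_t=H_{\sigma_t^2}(\hat v_t)$, we obtain
$$
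|\mu_t-v_t|\le\eta|e_t|. \tag{S.3}
$$

**The feedback inequality.** Define $f(y,s)=c_*f_*(y,s/c_*)$. This map satisfies (2) with the same $D$, has Hölder norm at most $2^\beta B_{\max}$, and gives $v_t=f(Y_{t-1:t-p^*},v_{t-1:t-q^*})$. For a random sequence $u$, write $\|u\|^2=\sum_{t=r_0+1}^T\mathbb Eu_t^2$. Summing (2) over dates yields
$$
\|f(\hat X)-v\|^2\le D^2\|e\|^2+qB_{\max}^2. \tag{S.4}
$$

Let $n_k=\mathbb EN_k$, and let $J_k$ be the smallest positive integer with $2^{(2\beta+d)J_k}\ge n_k$. Since $n_k\le T$ and $d\ge1$, these integers are admissible in Proposition S.1 for large $T$. They are deterministic, so the comparison function $g$ is deterministic and bounded.

Proposition S.1 holds for all data, and hence for the generated inputs $\hat X_t$. Both $\hat z_t$ and $g(\hat X_t)$ are $\mathcal Y_{t-1}$-measurable. Taking expectations and cancelling $\|Z-\mu\|^2$ gives
$$
\|\hat z-\mu\|^2\le\|g(\hat X)-\mu\|^2+C(1+L^2)\,\mathbb E\Gamma. \tag{S.5}
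$$
The approximation bound gives $\|(g-f)(\hat X)\|^2\le C\,\mathbb E\Gamma$. Projection onto $I$ does not increase the distance to $v_t$. By (S.3)–(S.5),
$$
\begin{aligned}
\|e\|&\le\|\hat z-\mu\|+\eta\|e\|\\
&\le\|g(\hat X)-v\|+2\eta\|e\|+C(\mathbb E\Gamma)^{1/2}\\
&\le(D+2\eta)\|e\|+C(\mathbb E\Gamma)^{1/2}.
\end{aligned}
$$
Condition (3) implies $D+2\eta\le(1+D)/2<1$. Hence $\|e\|^2\le C\,\mathbb E\Gamma$.

**Visits to tiles.** If $n_k\le1$, then $J_k=1$ and $\mathbb P(N_k\ge1)\le n_k$. If $n_k>1$, then $2^{(2\beta+d)J_k}\asymp n_k$. Thus
$$
\mathbb E\Gamma\le1+C\sum_k\min(n_k,n_k^\delta).
$$
Let $U_0=[-1,1)$ and $U_i=[-2^i,2^i)\setminus[-2^{i-1},2^{i-1})$ for $i\ge1$. Assumption 1 and $\sigma_t^2\le B_{\max}$ give $\mathbb P(Y_t\in U_i\mid\mathcal Y_{t-1})\le C2^{-i\nu}$.

Consider a product $U_{i_1}\times\cdots\times U_{i_{p^*}}$ with $\sum_ji_j=\ell$. It is a union of at most $C2^\ell$ tiles. By successive conditioning, the $n_k$ of these tiles sum to at most $CT2^{-\ell\nu}$. By concavity, their $n_k^\delta$ sum to at most $C2^\ell\{T2^{-\ell(\nu+1)}\}^\delta$. There are at most $(\ell+1)^{p^*-1}$ such products. Therefore
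$$
\sum_k\min(n_k,n_k^\delta)\le C\Sigma_T+CT\sum_{\ell>\ell_T}(\ell+1)^{p^*-1}2^{-\ell\nu}.
$$
The last term is at most $C(\ell_T+1)^{p^*-1}2^{\ell_T}$, which is the order of the last term of $\Sigma_T$. By (S.2), $\|e\|^2\le CTR_T$. The first $r_0$ dates contribute a constant, so (4) follows.

**Estimation of the scale.** We use a median-of-means argument (see Devroye et al., 2016), adapted to martingale differences. Fix $t\ge4$, with block length $n\ge t/6$. Let $\bar V_i$ be the average of $Y_s^2-\sigma_s^2$ over block $i$. The ratio for that block differs from $1/c_*$ by
$$
\frac{n\bar V_i-c_*^{-1}\sum_se_s}{\sum_s\hat v_s},
$$
where the denominator is at least $nB_{\min}/2$. Let $m_t$ be the median of $|\bar V_1|,|\bar V_2|,|\bar V_3|$. If two of three numbers lie in an interval, so does their median. It follows that
$$
|\hat\sigma_t^2-\sigma_t^2|\le2|e_t|+B_{\max}|\hat\kappa_t-c_*^{-1}|\le C\Big(|e_t|+\frac1t\sum_{s=1}^t|e_s|+m_t\Big). \tag{S.6}
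$$
Hardy's inequality states that $\sum_{t\le T}(t^{-1}\sum_{s\le t}|e_s|)^2\le4\sum_{t\le T}e_t^2$. By (4), the first two terms in (S.6) contribute at most $CR_T$ to $\Delta_T$.

To bound $m_t$, take $\alpha=\nu/2$ if $\nu<4$, and $\alpha=2/(1+\delta)$ otherwise. Then $1<\alpha<2$, and $\xi_s=\varepsilon_s^2-1$ satisfies $\mathbb P(|\xi_s|>x)\le Cx^{-\alpha}$ for all $x>0$. For a given $x$, write $\xi_s=\xi_s'+\xi_s''$, where $\xi_s'$ is the centered version of $\xi_s\mathbf 1\{|\xi_s|\le nx\}$. Integration of the tail gives
$$
\mathbb E(\xi_s')^2\le C(nx)^{2-\alpha},\qquad \mathbb E|\xi_s''|\le C(nx)^{1-\alpha}.
$$
Apply Chebyshev's inequality to the martingale $\sum_s\sigma_s^2\xi_s'$ and Markov's inequality to $\sum_s\sigma_s^2\xi_s''$. This yields
$$
\mathbb P(|\bar V_i|>x\mid\mathcal Y_{(i-1)n})\le Cn^{1-\alpha}x^{-\alpha}.
$$
The event $m_t>x$ requires two blocks with $|\bar V_i|>x$. Conditioning at the start of the later block gives
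$$
\mathbb P(m_t>x)\le C\min\{1,(n^{1/\alpha-1}/x)^{2\alpha}\}.
$$
Since $2\alpha>2$, integration gives $\mathbb Em_t^2\le Ct^{2/\alpha-2}$. Since $\alpha<2$, the average over $t\le T$ is at most $CT^{2/\alpha-2}$. This equals $CT^{-(2-4/\nu)}$ when $\nu<4$, and $CT^{\delta-1}\le CR_T$ otherwise. This proves (5). ∎

## S.3. Proof of Theorem 2

We construct perturbations that act only when the lagged variances are unperturbed. The resulting models are finite-order Markov chains in the observed returns. We then apply Assouad's method (Tsybakov, 2009, Chapter 2) in a form that allows the loss to depend on the data. Like Deng, Shen and Chan (2026), we use a reference map that depends on the last return lag and a second-moment bound for visit counts. A separate two-point argument gives the scale term.

*Proof.* We prove (a) and (b) together. Put $r=p^*+q^*$. For $k\in\{1,2,\ldots\}^{p^*}$, let $\rho_k=\prod_ik_i^{-\nu-1}$. In the Gaussian case, let $\mathcal K=\{(1,\ldots,1)\}$. In the Student case, let $\mathcal K=\{k:T\rho_k\ge1\}$.

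**Construction of the alternatives.** Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$, equal to the identity on $[1,2]$, and constant on $[3,\infty)$. Put $c_0=(B_{\min}+B_{\max})/2$ and $\zeta=c_0+\tau\chi$. Fix $\tau>0$ so small that $\|\zeta\|_{\mathcal H^\beta}<B_{\max}$.

For $k\in\mathcal K$, set $m_k=\lfloor(T\rho_k)^{1/(2\beta+d)}\rfloor\ge1$. Partition
$$
\prod_{i=1}^{p^*}[-k_i,1-k_i]\times[c_0+\tau,c_0+2\tau]^{q^*}
$$
into congruent boxes by cutting each return side into $m_k$ parts and each variance side into $\lfloor m_k^{\min(\beta,1)}\rfloor$ parts. The number of boxes is $M_k\asymp m_k^d\asymp(T\rho_k)^\delta$.

Choose $\psi\in C_c^\infty((0,1)^r)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^r$. For a box $Q$ in region $k$, put $\psi_Q=\psi\circ u_Q$ and $a_Q=a_0m_k^{-\beta}$, where $0<a_0<\tau$. The constants below do not depend on $a_0$ until it is fixed. For signs $\theta=(\theta_Q)$, define
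$$
f_\theta(y,s)=\zeta(y_{p^*})+\sum_Q\theta_Qa_Q\psi_Q(y,s).
$$
Every side of $Q$ has length at least $c/m_k$. The derivatives of $a_Q\psi_Q$ of order $l\le k_\beta+1$ are therefore bounded by $Ca_0m_k^{l-\beta}$. Interpolating between orders $k_\beta$ and $k_\beta+1$ gives $\|a_Q\psi_Q\|_{\mathcal H^\beta}\le Ca_0$. The supports are disjoint, so at most two bumps contribute to any increment. The whole sum thus has Hölder norm at most $Ca_0$.

The first derivatives of $f_\theta$ in the variance coordinates are bounded on $Q$ by $Ca_0m_k^{\min(\beta,1)-\beta}\le Ca_0$. Hence all $f_\theta$ belong to $\mathcal C$ when $a_0$ is small.

**Elimination of the latent inputs.** For $y\in\mathbb R^r$, define
$$
\tilde\psi_Q(y)=\psi_Q\{y_1,\ldots,y_{p^*},\zeta(y_{p^*+1}),\ldots,\zeta(y_r)\},\qquad
F_\theta(y)=\zeta(y_{p^*})+\sum_Q\theta_Qa_Q\tilde\psi_Q(y).
$$
The function $\tilde\psi_Q$ is the affine copy of $\psi$ on a box $\tilde Q\subset\prod_i[-k_i,1-k_i]\times[1,2]^{q^*}$ of volume $1/M_k$. These functions have disjoint supports. Let $W_t=Y_{t-1:t-r}$.

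We claim that the GARCH recursion with map $f_\theta$ is equivalent to $\sigma_t^2=F_\theta(W_t)$. Under either recursion, each date $u$ falls into one of two cases. If $Y_{u-p^*}\ge0$, all bumps vanish and $\sigma_u^2=\zeta(Y_{u-p^*})$. If $Y_{u-p^*}<0$, both $\sigma_u^2\le c_0+a_0$ and $\zeta(Y_{u-p^*})=c_0$ are below $c_0+\tau$. Now replace every $\sigma_{t-j}^2$ by $\zeta(Y_{t-j-p^*})$ in the argument of $\psi_Q$. Either the argument is unchanged, or $\psi_Q$ vanishes both before and after the replacement. This proves the claim.

Let $\varphi_v$ be the density of $\sqrt v\,\varepsilon$. For $v\in[B_{\min},B_{\max}]$, it is uniformly bounded below on $[0,1]$. The $r$-step transition density of the Markov chain $(W_t)$ is therefore at least some $\lambda>0$ on $[0,1]^r$, uniformly in the state, $\theta$, $a_0$, and $T$. The $r$-step kernel contracts total variation by the factor $1-\lambda$, so it has a unique invariant law. The stationary chain is the stationary solution of Model 1 for $f_\theta$.

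**Frequency of visits.** Given $\mathcal Y_{t-r-1}$, the density of $W_t$ is a product of $r$ factors $\varphi_v(y_i)$. On $\tilde Q$ it lies between $c\rho_k$ and $C\rho_k$. In the Gaussian case this follows from compactness. In the Student case it follows from $\varphi_v(y)\asymp(1+|y|)^{-\nu-1}$. Define
$$
V_Q=\sum_{t=r+1}^T\tilde\psi_Q(W_t)^2,\qquad n_Q=T\rho_k/M_k\asymp m_k^{2\beta}.
$$
For $T\ge2r$ and every $\theta$,
$$
cn_Q\le\mathbb E_\theta V_Q\le Cn_Q,\qquad \mathbb E_\theta V_Q^2\le C(n_Q+n_Q^2)\le Cn_Q^2. \tag{S.7}
$$
For the second moment, bound one factor by one when two dates are less than $r$ apart. Otherwise, apply the conditional density bound to the later date. Note also that $a_Q^2n_Q\asymp a_0^2$.

**Distance between neighboring models.** Fix all signs except $\theta_Q$. Let $P_\pm$ be the two laws of $(Y_1,\ldots,Y_T)$, and let $\pi_\pm$ be the two invariant laws. In both innovation families, the score in $v$ has mean zero and $|\partial_v^2\log\varphi_v(y)|\le C(1+y^2)$. Taylor's theorem gives $\mathrm{KL}(\varphi_v,\varphi_{v'})\le C(v-v')^2$.

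By Pinsker's inequality, the two one-step kernels differ by at most $Ca_0$ in total variation at every state. The same holds for the $r$-step kernels, with a larger $C$. Thus
$$
\mathrm{TV}(\pi_+,\pi_-)\le Ca_0+(1-\lambda)\mathrm{TV}(\pi_+,\pi_-),
$$
and $\mathrm{TV}(\pi_+,\pi_-)\le Ca_0$.

Let $P'$ draw $W_{r+1}=(Y_r,\ldots,Y_1)$ from $\pi_+$ and continue with the minus transitions. Then $\mathrm{TV}(P',P_-)\le Ca_0$. The chain rule gives $\mathrm{KL}(P_+,P')\le Ca_Q^2\,\mathbb E_+V_Q\le Ca_0^2$. Hence
$$
\mathrm{TV}(P_+,P_-)\le Ca_0. \tag{S.8}
$$

**Completion of (a) and (b).** On the event $\tilde\psi_Q(W_t)>0$, we have $\sigma_t^2=c_0+\theta_Qa_Q\tilde\psi_Q(W_t)$. The total squared error of any estimator $\tilde v$ is therefore at least $\sum_Q\mathcal L_Q(\theta_Q)$, where
$$
\mathcal L_Q(\pm1)=\sum_{t=r+1}^T\mathbf 1\{\tilde\psi_Q(W_t)>0\}\{\tilde v_t-c_0\mp a_Q\tilde\psi_Q(W_t)\}^2.
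$$
Both $\mathcal L_Q(1)$ and $\mathcal L_Q(-1)$ are functions of the sample, and their sum is at least $2a_Q^2V_Q$. The measure $P_+-P_+\wedge P_-$ is at most $P_+$ and has mass $\mathrm{TV}(P_+,P_-)$. By Cauchy–Schwarz, (S.7), and (S.8),
$$
\begin{aligned}
\mathbb E_+\mathcal L_Q(1)+\mathbb E_-\mathcal L_Q(-1)
&\ge2a_Q^2\int V_Q\,d(P_+\wedge P_-)\\
&\ge2a_Q^2\big[\mathbb E_+V_Q-\{\mathbb E_+V_Q^2\ \mathrm{TV}(P_+,P_-)\}^{1/2}\big]\\
&\ge2a_Q^2n_Q(c-C\sqrt{a_0}).
\end{aligned}
$$
Fix $a_0$ small. The last expression is then at least a positive constant, uniformly in $Q$ and the other signs. Averaging over independent uniform signs gives
$$
T\,\mathfrak R_T(\mathcal P)\ge c\sum_{k\in\mathcal K}M_k\ge c\sum_{k\in\mathcal K}(T\rho_k)^\delta.
$$
In the Gaussian case the sum equals $T^\delta$, which proves (a).

In the Student case, group the indices by $2^{i_j-1}<k_j\le2^{i_j}$, with integers $i_j\ge0$. A group with $\sum_ji_j=\ell$ has at least $2^{\ell-p^*}$ members, each with $\rho_k\ge2^{-\ell(\nu+1)}$. It lies in $\mathcal K$ when $\ell\le\ell_T$. There are at least $c(\ell+1)^{p^*-1}$ such groups. The sum is therefore at least $c\Sigma_T$, and (S.2) proves (b).

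**Completion of (c).** For large $K$, the class $\mathcal P$ contains the Student law, so (b) gives the term $R_T$. To obtain the other term, let $G$ be standard Gaussian. Let $\xi$ equal $G$ with probability $1-1/(4T)$, and each of $\pm T^{1/\nu}$ with probability $1/(8T)$. Then $\mathbb E\xi^2=1+h$, where
$$
h=\frac{T^{2/\nu}-1}{4T}\asymp T^{2/\nu-1},\qquad \mathbb P(|\xi|>x)\le(\mathbb E|G|^\nu+1)x^{-\nu}.
$$
Compare the model with $f_*\equiv c_0$ and innovation $G$ to the model with $f_*\equiv c_0(1+h)$ and innovation $\xi/\sqrt{1+h}$. Both are allowed when $K\ge\mathbb E|G|^\nu+1$ and $T$ is large. Their returns are i.i.d. copies of $\sqrt{c_0}\,G$ and $\sqrt{c_0}\,\xi$, so the sample laws differ by at most $1/4$ in total variation. Their variances differ by $c_0h$ at every date. The two risks of any estimator therefore sum to at least $\frac38c_0^2h^2\ge cT^{-(2-4/\nu)}$. Taking the larger of the two lower bounds proves (c). ∎

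## S.4. Proofs of the remaining results

*Proof of Corollary 1.* Since $\sigma_t^2=\mathbb E(Y_t^2\mid\mathcal Y_{t-1})$, the pair $(Y_t,\sigma_t^2)$ is strictly stationary. The $n$th forecast in the definition of $\bar\sigma_{T+1}^2$ thus has mean squared error $\mathbb E(\hat\sigma_n^2-\sigma_n^2)^2$. By Jensen's inequality, the risk of $\bar\sigma_{T+1}^2$ is at most $\Delta_T$. Now apply (5). ∎

*Proof of Theorem 3.* We use the notation of Section S.2 with $f=f_*$ and $e_t=\hat v_t-\sigma_t^2$. Sub-Gaussianity and $A=(\log T)^2$ give
$$
|\mu_t-\sigma_t^2|\le B_{\max}\,\mathbb E\big[\varepsilon^2\mathbf 1\{\varepsilon^2>AB_{\min}/(2B_{\max})\}\big]\le C/T.
$$
The variable $Y_t^2-\sigma_t^2$ has conditional mean zero and bounded variance. Hence $\mathbb E(\check v_t-\sigma_t^2)^2\le(1-\gamma)^2\mathbb Ee_t^2+C\gamma^2$. Using (2) with $D=1$ and $T\gamma^2\ge1$, we get
$$
\|f_*(\hat X)-\sigma^2\|^2\le(1-\gamma)^2\|e\|^2+CT\gamma^2.
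$$

In Proposition S.1, take $J_k=J=\lceil3\log_2T/(4\beta+3d)\rceil$ for every $k$. This choice is admissible for large $T$, and it gives $2^{-2\beta J}\asymp\gamma^3$ and $2^{dJ}\asymp T\gamma^2$. The expected number of visited tiles is at most $\mathbb E(2+2\max_{1\le t\le T}|Y_t|)^{p^*}\le C(\log T)^{p^*/2}$. Consequently,
$$
\mathbb E\Gamma\le CT\gamma^2(\log T)^{p^*/2},\qquad \|(g-f_*)(\hat X)\|^2\le CT\gamma^3.
$$
The modified inputs are still $\mathcal Y_{t-1}$-measurable, so (S.5) holds. Replacing $\mu$ by $\sigma^2$ there changes each side by at most $CA$. Young's inequality now gives
$$
\begin{aligned}
\|e\|^2&\le(1+\gamma)\|f_*(\hat X)-\sigma^2\|^2+\frac2\gamma\|(g-f_*)(\hat X)\|^2+CA^2\,\mathbb E\Gamma\\
&\le(1-\gamma)\|e\|^2+CT\gamma^2(\log T)^{4+p^*/2}.
\end{aligned}
$$
Thus $\|e\|^2\le CT\gamma(\log T)^{4+p^*/2}$. The first $r_0$ dates add a constant, and the theorem follows. ∎
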